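\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\lam}{\lambda}
\newcommand{\ii}{{\sf i}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\itv}[2]{\langle#1,#2\rangle}
\newcommand{\np}[1]{\|#1\|_p}
\title{Entrywise perturbation bounds for the matrix gamma function\\ near a Jordan matrix, and their sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An entrywise bound is given for the variation of the gamma function over a complex interval matrix whose midpoint is a Jordan matrix with a single eigenvalue $\lam$. Such interval matrices are the diagonal blocks in Miyajima's verification algorithms. The bound applies exactly when the gamma function is defined on the whole interval matrix. For a nonzero radius, its norm is strictly smaller than Miyajima's bound whenever the latter applies. Our main result is a converse inequality. If $\re(\lam)\ne-1/2$, then every entry of the bound is within a factor $\kappa(\lam)$ of the true maximal variation, whatever the dimension, the Jordan structure and the radius. On the line $\re(\lam)=-1/2$, such a factor exists if and only if $\lam/(\lam+1)$ is a root of unity. The factor is one on an explicit set of real $\lam$ containing $(0,1.46]$. It is $\Od(\sqrt{|\lam|\log|\lam|})$ as $|\lam|\to\infty$ in the closed right half-plane, and the exponent $1/2$ cannot be lowered. For fixed $\lam$ with $\re(\lam)\ne-1/2$, an enclosure radius within a factor $4\kappa(\lam)$ of the smallest possible one is computable with cubic complexity and without argument reduction.
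\end{abstract}

\section{Introduction}\label{sec:I}
The gamma function is the meromorphic continuation of
$$
\Gamma(z)=\int_0^\infty e^{-t}t^{z-1}dt,\qquad \re(z)>0,
$$
and its poles form the set $\Zm:=\{0,-1,-2,\dots\}$. A square matrix $A$ whose spectrum avoids $\Zm$ therefore has a primary matrix function $\Gamma(A)$ \cite{H}. Cardoso and Sadeghi \cite{CS} studied its floating point computation and gave a normwise perturbation bound.

Miyajima \cite{M} considered verified computation, in which the output is an interval matrix that provably contains $\Gamma(A)$. His algorithms use a verified block diagonalization to reduce the problem to blocks $\lam I+M+Q$. Here $\lam\in\mathbb{C}$ and the nilpotent Jordan matrix $M$ (possibly zero) are known, while $Q$ is only known to satisfy an entrywise inequality $|Q|\le R$. The central estimates \cite[Theorems 4.3 and 5.2]{M} bound the $p$-norm of
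$$
\Delta(Q):=\Gamma(\lam I+M+Q)-\Gamma(\lam I+M)
$$
by a computable number $\delta_p$, provided that $\re(\lam)>\np{M+R}$. This number serves as the radius of every entry, and it does not depend on ${\rm Im}(\lam)$. Blocks that violate the hypothesis are first shifted by argument reduction. To our knowledge, these are the best computable bounds available for $\Delta(Q)$.

The purpose of this paper is to give a bound under the weakest possible hypothesis, and to determine how far it can be from the truth. Let $d$ be the distance from $\lam$ to $\Zm$, and consider the matrices
\begin{equation}\label{eq:EB}
E:=\max_{|Q|\le R}|\Delta(Q)|,\qquad
B:=\sum_{k=1}^\infty\frac{|\Gamma^{(k)}(\lam)|}{k!}\left((M+R)^k-M^k\right),
\end{equation}
where the maximum is taken separately in each entry. Thus $E$ is the smallest valid radius about $\Gamma(\lam I+M)$. We show that $\Delta(Q)$ is defined for all $|Q|\le R$ if and only if $\rho(M+R)<d$, and that then $E\le B$. If Miyajima's hypothesis holds and $R\ne0$, then $\np{B}<\delta_p$. The main result, Theorem~\ref{th:main}, is the reverse inequality
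$$
B\le\kappa(\lam)E\quad\mbox{for all $M$ and $R$, of any order, with $\rho(M+R)<d$.}
$$
A finite $\kappa(\lam)$ exists for every $\lam\notin\Zm$, except when $\re(\lam)=-1/2$ and $\lam/(\lam+1)$ is not a root of unity. At those points none exists. We estimate $\kappa(\lam)$ explicitly in the right half-plane, and give real $\lam$ for which $B=E$. For fixed $\lam$ with $\re(\lam)\ne-1/2$, a matrix between $B$ and $4B$ can be computed with cubic complexity.

Several of our tools are classical. The inequality $E\le B$ is Cauchy's method of majorants, and Taylor series are a standard means of enclosing matrix functions; see Frommer and Hashemi \cite{FH} for the exponential. For $M=0$, the spectral radius criterion is a familiar consequence of Perron--Frobenius theory (compare \cite{CH,R}). The comparison of a power series with its majorant goes back to Bohr \cite{Bo}. For a general function, it gives a reverse inequality only after the radius has been shrunk, as in Theorem~\ref{th:Bohr} below. We keep the radius fixed, and use instead the arguments of the Taylor coefficients of $\Gamma$. Their asymptotics come from the nearest poles, as in Darboux's method; related facts on $\Gamma^{(k)}$ are in \cite{P}. We have not found the reverse inequality, or its exceptional set, in the literature.

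Section~\ref{sec:P} fixes notation and quotes known results, and Section~\ref{sec:T} estimates the Taylor coefficients. The bounds are derived in Section~\ref{sec:B}, and their sharpness is the subject of Section~\ref{sec:S}. Section~\ref{sec:A} gives the algorithm. Sections~\ref{sec:E} and \ref{sec:C} contain examples and concluding remarks.

\section{Preliminaries}\label{sec:P}
Absolute values of matrices and inequalities between them are entrywise. We write $\rho(X)$ for the spectral radius, $\np{X}$ for the induced $p$-norm, $\itv{X}{R}:=\{X+Q: |Q|\le R\}$ with $Q$ complex, $\ii:=\sqrt{-1}$, and $\psi:=\Gamma'/\Gamma$. If $|X|\le Y$, then $\rho(X)\le\rho(Y)$, $\np{X}\le\np{Y}$, and $\rho(Y)$ is an eigenvalue of $Y$.

Throughout, $\lam\in\mathbb{C}\setminus\Zm$, and
$$
x:=\re(\lam),\qquad d:=\min_{l=0,1,\dots}|\lam+l|,\qquad c_k:=\Gamma^{(k)}(\lam)/k!.
$$
The matrix $M$ is an $n\times n$ nilpotent Jordan matrix: its first superdiagonal consists of zeros and ones, and its other entries vanish. The order of its largest Jordan block is $\nu$, so that $M^\nu=0$. The matrix $R$ is $n\times n$ and nonnegative. We put $D_k:=(M+R)^k-M^k\ge0$, so that $B=\sum_{k\ge1}|c_k|D_k$.

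We need the following facts on matrix functions.
\begin{lemma}[e.g., Higham {\cite[Chapters 1 and 4]{H}}]\label{lm:H}
Let $f(w)=\sum_kf_kw^k$ be holomorphic for $|w|<d$, and let $\rho(X)<d$. Then,
\begin{description}
\item[{\rm(a)}] $f(X)=\sum_kf_kX^k$, and $f(S^{-1}XS)=S^{-1}f(X)S$ for nonsingular $S$;
\item[{\rm(b)}] if $X$ is upper triangular and $i<j$, then
$$
f(X)_{ij}=\sum_{i=i_0<\dots<i_k=j}X_{i_0i_1}\cdots X_{i_{k-1}i_k}\,f[X_{i_0i_0},\dots,X_{i_ki_k}],
$$
where $f[z_0,\dots,z_k]=\frac{1}{2\pi\ii}\oint f(w)\prod_h(w-z_h)^{-1}dw$ is the divided difference.
\end{description}
\end{lemma}

\begin{lemma}[Landau \cite{L}]\label{lm:L}
If $\sum_lf_lw^l$ is holomorphic and bounded in modulus by one for $|w|<1$, then $|f_0+\dots+f_{h-1}|\le\sum_{l=0}^{h-1}\binom{2l}{l}^216^{-l}$ for $h\ge1$.
\end{lemma}
Since $\binom{2l}{l}^216^{-l}\le1/(\pi l)$ for $l\ge1$, the right-hand side is at most $1+\pi^{-1}\log(2h-1)$.

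The bound that we improve is the following. Part (b) is the last step of its proof, namely (4.4) and (4.5) in \cite{M}.
\begin{lemma}[Miyajima {\cite[Theorems 4.3 and 5.2]{M}}]\label{lm:M}
Let $p$ be a positive integer or $\infty$, $r:=\np{R}>0$ and $s:=\np{M+R}<x$. Define
$$
\chi(\alpha):=\frac{2\alpha+1}{\alpha^2(\alpha+1)^2}+\frac{\cosh(1)-1}{(\alpha+2)^2},\qquad
\delta_p:=r\left(\Gamma'(x+s)+\chi(x+s)+\chi(x-s)\right).
$$
Then, {\rm(a)} $\np{\Delta(Q)}<\delta_p$ for $|Q|\le R$, and {\rm(b)} $r\int_0^\infty e^{-t}t^{x-1}|\log t|e^{s|\log t|}dt<\delta_p$.
\end{lemma}

\section{Estimating $\Gamma^{(k)}(\lam)/k!$}\label{sec:T}
Splitting Euler's integral at $t=1$ gives Prym's decomposition
$$
\Gamma(z)=\sum_{l=0}^\infty\frac{(-1)^l}{l!(z+l)}+\int_1^\infty e^{-t}t^{z-1}dt,\qquad z\notin\Zm.
$$
We differentiate it $k$ times. From $(w\log t)^k/k!\le t^w$ for $t\ge1$ and $w>0$, we obtain
\begin{equation}\label{eq:Prym}
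c_k=(-1)^k\sum_{l=0}^\infty\frac{(-1)^l}{l!(\lam+l)^{k+1}}+g_k,\qquad
|g_k|\le w^{-k}\int_1^\infty e^{-t}t^{x+w-1}dt\quad(w>0).
\end{equation}
The last integral is at most $\Gamma(\max(1,x+w))$. Let $m\ge0$ be the least integer with $|\lam+m|=d$, and define
$$
\zeta:=\frac{\lam+m}{\lam+m+1},\qquad u_k:=(-1)^{k+m}m!(\lam+m)^{k+1}c_k,\qquad
\mu(w):=\frac ew+\Gamma(\max(1,x+w)).
$$
Then $|\zeta|\le1$, with equality exactly when $x=-m-1/2$. Moreover, $d':=\min_{l\ne m,m+1}|\lam+l|>d$.

\begin{lemma}\label{lm:pole}
\begin{description}
\item[{\rm(a)}] If $0<w\le d$, then $|c_k|\le\mu(w)w^{-k}$ for all $k$.
\item[{\rm(b)}] For all $k$, we have $|u_k-1+\zeta^{k+1}/(m+1)|\le m!\,d\,\mu(d')(d/d')^k$.
\item[{\rm(c)}] If $x\ne-1/2$, then {\rm(b)} yields an integer $J_0=J_0(\lam)\ge1$ such that $|u_k-1|\le3/5$ for $k>J_0$.
\item[{\rm(d)}] If $x=-1/2$, then $2(-1)^k(\lam+2)^{k+1}c_k\to1$ as $k\to\infty$ through values with $\zeta^{k+1}=1$.
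\end{description}
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{eq:Prym}) and $\sum_l1/l!=e$. For (b), keep the terms $l=m,m+1$, and estimate the others and $g_k$ in the same way with $w=d'$. If $x\ne-1/2$, then $|\zeta|<1$ or $m\ge1$. Hence $\limsup_k|u_k-1|\le1/2$, which gives (c). In (d), we have $m=0$, and the terms $l=0,1$ cancel. The term $l=2$ dominates the later ones, and also $g_k$, as we see by taking $w>|\lam+2|$.
\end{proof}

When $\lam$ has a large imaginary part, many poles are almost equally near, and Lemma~\ref{lm:pole} (b) takes effect late. In the right half-plane we can avoid this by treating all poles together.
\begin{lemma}\label{lm:right}
Let $x\ge0$ and $K(\lam):=4+\log\Gamma(1+4|\lam|)$. Then, $\re(u_k)\ge|u_k|/2$ for $k>K(\lam)$.
\end{lemma}
\begin{proof}
Here $m=0$. We insert $(1+l/\lam)^{-k-1}=\frac1{k!}\int_0^\infty y^ke^{-y}e^{-ly/\lam}dy$ into (\ref{eq:Prym}). Since $|e^{-y/\lam}|\le1$, we may sum under the integral, which gives
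$$
u_k=v_k+(-1)^k\lam^{k+1}g_k,\qquad v_k:=\frac1{k!}\int_0^\infty y^ke^{-y}\exp(-e^{-y/\lam})\,dy.
$$
Let $\tilde v_k$ be defined like $v_k$, with the integrand replaced by its modulus. For $|z|\le1$, we have $|e^z|\ge1/e$ and $\re(e^z)\ge\cos(1)|e^z|$. Therefore $\tilde v_k\ge1/e$, $|v_k|\le\tilde v_k$ and $\re(v_k)\ge0.54\tilde v_k$. Taking $w=e|\lam|$ in (\ref{eq:Prym}) and using $x+w\le4|\lam|$, we find, for $k>K(\lam)$,
$$
|\lam^{k+1}g_k|\le|\lam|\Gamma(4|\lam|)e^{-k}=\tfrac14\Gamma(1+4|\lam|)e^{-k}\le\tfrac14e^{-4}\le0.02\tilde v_k.
$$
Thus $\re(u_k)\ge0.52\tilde v_k$ and $|u_k|\le1.02\tilde v_k$.
\end{proof}

For real $\lam$ we have more precise information on the signs. Define
$$
\mathcal{R}:=\{\lam\in\mathbb{R}\setminus\Zm:\psi(\lam)\le0\}\cup\bigcup_{l=0}^\infty[-l-0.49,-l).
$$
The positive zero of $\psi$ is $1.4616\ldots$, so $\mathcal{R}$ contains $(0,1.46]$.
\begin{lemma}\label{lm:sign}
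\begin{description}
\item[{\rm(a)}] If $\lam\in\mathcal{R}$, then there is $\sigma\in\{1,-1\}$ with $\sigma^kc_k/\Gamma(\lam)\ge0$ for all $k$.
\item[{\rm(b)}] If $\lam>0$, then $c_k>0$ for even $k$. The odd $k$ with $c_k>0$ are $1,3,\dots,2h-1$ for some $h\ge0$ with $2h-1\le K(\lam)$.
\end{description}
\end{lemma}
\begin{proof}
(a) We use the standard expansion
$$
\frac{\Gamma(\lam+w)}{\Gamma(\lam)}=\exp\Big(\psi(\lam)w+\sum_{k\ge2}\frac{\xi_k}{k}w^k\Big),\qquad \xi_k:=\sum_{h\ge0}(-\lam-h)^{-k}.
$$
For even $k$, $\xi_k>0$. It thus suffices to find $\sigma$ with $\sigma\psi(\lam)\ge0$ and $\sigma\xi_k\ge0$ for odd $k\ge3$. If $\lam>0$, then $\sigma=-1$ works. Otherwise, write $\lam=-l-\eta$ with an integer $l\ge0$ and $0<\eta<1$. For odd $k\ge3$,
$$
\xi_k=\sum_{h=0}^l(h+\eta)^{-k}-\sum_{h\ge0}(h+1-\eta)^{-k}.
$$
The function $\psi$ increases on $(-l-1,-l)$, and $\psi(-l-1/2)=\psi(l+3/2)>0$ by reflection. If $\psi(\lam)\le0$, then $\eta>1/2$. Hence $\xi_k<0$, and $\sigma=-1$ works. If $\eta\le0.49$, then $\psi(\lam)>0$ and
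$$
\eta^k\xi_k\ge1-\sum_{h\ge0}\Big(\frac{0.49}{h+0.51}\Big)^3\ge1-0.49^3\Big(0.51^{-3}+\int_1^\infty t^{-3}dt\Big)>0,
$$
so that $\sigma=1$ works.

(b) With $\phi(y):=\exp(\lam y-e^y)$, we have $k!c_k=\int_0^\infty y^k(\phi(y)+(-1)^k\phi(-y))dy$. This settles even $k$. The difference $\phi(y)-\phi(-y)$ has the sign of $\lam y-\sinh y$. So there is $y_0\ge0$ with $(y^2-y_0^2)(\phi(y)-\phi(-y))\le0$ for all $y>0$. For odd $k$, this gives $(k+2)!c_{k+2}\le y_0^2k!c_k$, and hence $c_k\le0$ implies $c_{k+2}\le0$. Finally, Lemma~\ref{lm:right} shows that $c_k\le0$ for odd $k>K(\lam)$.
\end{proof}

\section{Perturbation bounds}\label{sec:B}
Section~\ref{sec:BE} gives the entrywise bound and its exact range of validity. Section~\ref{sec:BN} compares it with Lemma~\ref{lm:M}.

\subsection{Entrywise bound}\label{sec:BE}
Although $M$ is not perturbed, it can be rotated by a similarity that preserves the radius.
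\begin{lemma}\label{lm:rot}
Let $|\omega|=1$, $|P|\le R$ and $S:={\rm diag}(\omega,\omega^2,\dots,\omega^n)$. Then $Q:=SPS^{-1}$ satisfies $|Q|\le R$, and
$$
S^{-1}MS=\omega M,\qquad S^{-1}(M+Q)S=\omega M+P.
$$
\end{lemma}
\begin{proof}
The map $X\mapsto S^{-1}XS$ multiplies $X_{ij}$ by $\omega^{j-i}$, and $M_{ij}=0$ unless $j-i=1$.
\end{proof}

\begin{theorem}\label{th:B}
No matrix in $\itv{\lam I+M}{R}$ has an eigenvalue in $\Zm$ if and only if $\rho(M+R)<d$. In this case, the series for $B$ converges, and
$$
L\le E\le B,\qquad\mbox{where}\quad L:=\sum_{a,b=0}^{\nu-1}|c_{a+b+1}|M^aRM^b.
$$
\end{theorem}
\begin{remark}
The matrix $L$ is the part of $B$ that is linear in $R$. Thus $B$ is exact to first order in $R$, for every $\lam$ and $M$.
\end{remark}
\begin{proof}
Suppose $\rho(M+R)\ge d$. Since $\rho(M)=0$, there is $\tau\in(0,1]$ with $\rho(M+\tau R)=d$, and $d$ is an eigenvalue of $M+\tau R$. Apply Lemma~\ref{lm:rot} with $\omega=-(\lam+m)/d$ and $P=\omega\tau R$. Then $\lam I+M+Q$ is similar to $\lam I+\omega(M+\tau R)$, which has the eigenvalue $-m$.

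Suppose next $\rho(M+R)<d$ and $|Q|\le R$. Then $\rho(M+Q)<d$, so $\lam I+M+Q$ has no eigenvalue in $\Zm$, and
\begin{equation}\label{eq:series}
\Delta(Q)=\sum_{k\ge1}c_k\left((M+Q)^k-M^k\right).
\end{equation}
The matrix $(M+Q)^k-M^k$ is the sum of all words of length $k$ in $M$ and $Q$ that contain $Q$. Its modulus is therefore at most $D_k$. The series for $B$ converges by Lemma~\ref{lm:pole} (a), and $E\le B$ follows.

Fix $(i,j)$. The entry $(M^aQM^b)_{ij}$ is either identically zero or equal to $Q_{i+a,j-b}$. Different pairs $(a,b)$ involve different entries of $Q$. So we can choose $|Q|\le R$ with $\sum_{a,b}c_{a+b+1}(M^aQM^b)_{ij}=L_{ij}$. This number is the derivative at $z=0$ of $\Delta(zQ)_{ij}$, which is holomorphic and bounded by $E_{ij}$ for $|z|\le1$. Cauchy's estimate gives $L_{ij}\le E_{ij}$.
\end{proof}

\subsection{Normwise bound}\label{sec:BN}
\begin{theorem}\label{th:N}
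Let $p$ be a positive integer or $\infty$, $r:=\np{R}$, $s:=\np{M+R}$ and $s_0:=\np{M}\in\{0,1\}$. Suppose $s<d$, and define
$$
\beta_p:=r\sum_{k\ge1}|c_k|\sum_{a=0}^{k-1}s_0^as^{k-1-a}\qquad(0^0:=1).
$$
\begin{description}
\item[{\rm(a)}] If $|Q|\le R$, then $\np{\Delta(Q)}\le\np{B}\le\beta_p$.
\item[{\rm(b)}] The assumptions of Lemma~\ref{lm:M} imply $s<d$ and $\beta_p<\delta_p$.
\item[{\rm(c)}] If $p\in\{1,\infty\}$ and $s=s_0+r$, then no smaller bound depending only on $\lam$, $r$, $s$ and $s_0$ is valid for all $n$.
\end{description}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{th:B} and $D_k=\sum_{a=0}^{k-1}M^aR(M+R)^{k-1-a}$. For (b), note that $s<x\le d$, $s_0\le s$ and $k!|c_k|\le\int_0^\infty e^{-t}t^{x-1}|\log t|^kdt$. Hence, by Lemma~\ref{lm:M} (b),
$$
\beta_p\le r\sum_{k\ge1}k|c_k|s^{k-1}\le r\int_0^\infty e^{-t}t^{x-1}|\log t|e^{s|\log t|}dt<\delta_p.
$$
For (c), let $N$ be the nilpotent Jordan block of order $n\ge2$, and take $M=s_0N$ and $Q=R=rN$. Then $\np{\Delta(Q)}=\sum_{k=1}^{n-1}|c_k|(s^k-s_0^k)$, which tends to $\beta_p$ as $n\to\infty$.
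\end{proof}
\begin{remark}
Fix $x$, $M$ and $R$ as in Lemma~\ref{lm:M}, and let $y:=|{\rm Im}(\lam)|\to\infty$. Cauchy's estimate on the circle of radius $s+1$ about $\lam$ and Stirling's formula give $\beta_p=\Od(y^{x+s+1/2}e^{-\pi y/2})$, while $\delta_p$ stays constant.
\end{remark}

\section{Sharpness of the entrywise bound}\label{sec:S}
Let $\kappa(\lam)$ be the least constant such that $B\le\kappa(\lam)E$ for all $n$, $M$ and $R$ with $\rho(M+R)<d$. We set $\kappa(\lam)=\infty$ if there is no such constant.
\begin{theorem}\label{th:main}
Let $\lam\in\mathbb{C}\setminus\Zm$ and $K(\lam)=4+\log\Gamma(1+4|\lam|)$.
\begin{description}
\item[{\rm(a)}] If $\re(\lam)\ne-1/2$, or if $\lam/(\lam+1)$ is a root of unity, then $\kappa(\lam)<\infty$.
\item[{\rm(b)}] If $\re(\lam)\ge0$, then $\kappa(\lam)\le2+3\sqrt{K(\lam)}$. If $\lam>0$, then also $\kappa(\lam)\le3+\frac2\pi\log K(\lam)$.
\item[{\rm(c)}] If $\lam\in\mathcal{R}$, then $\kappa(\lam)=1$, that is, $B=E$.
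\item[{\rm(d)}] If $\re(\lam)=-1/2$ and $\lam/(\lam+1)$ is not a root of unity, then $\kappa(\lam)=\infty$.
\item[{\rm(e)}] There is an absolute constant $b>0$ such that $\kappa(\ii T)\ge b\sqrt{T/\log T}$ for all large $T>0$.
\end{description}
\end{theorem}
\begin{remark}
An interval matrix that contains $\Gamma(X)$ for all $X\in\itv{\lam I+M}{R}$ has radius at least $E/2$, whatever its midpoint. If $\kappa(\lam)<\infty$, then no method of enclosing these values, with or without argument reduction, can improve any entry of $B$ by more than the factor $2\kappa(\lam)$. Since $K(\lam)\sim4|\lam|\log|\lam|$, the first estimate in {\rm(b)} is sharp on the imaginary axis up to a factor $\Od(\log|\lam|)$.
\end{remark}
We prove (a) to (c) in Section~\ref{sec:SU}, (d) in Section~\ref{sec:SX}, and (e) in Section~\ref{sec:SG}.

\subsection{Upper estimates}\label{sec:SU}
Suppose $\rho(M+R)<d$, fix $(i,j)$, and put $a_k:=(D_k)_{ij}\ge0$. By Lemma~\ref{lm:rot} with $P=\omega R$, Lemma~\ref{lm:H} (a) and (\ref{eq:series}), the function
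\begin{equation}\label{eq:F}
F(\omega):=\sum_{k\ge1}c_ka_k\omega^k\quad\mbox{satisfies}\quad|F(\omega)|\le E_{ij}\quad\mbox{for }|\omega|=1.
\end{equation}
We compare this with $B_{ij}=\sum_k|c_k|a_k$. The next lemma shows that only the arguments of the late coefficients matter.
\begin{lemma}\label{lm:crit}
Let $q\ge1$ be an integer, $K\ge0$ and $0<\eta\le1$. Suppose that for each $l=0,\dots,q-1$ there are $\alpha_l,\omega_l$ of modulus one such that $\re(\alpha_l\omega_l^kc_k)\ge\eta|c_k|$ for all $k>K$ with $k\equiv l\pmod q$. Then, $\kappa(\lam)\le(q+(1+\eta)\sqrt K)/\eta$.
\end{lemma}
\begin{proof}
Let $F_l$ consist of the terms of $F$ with $k\equiv l\pmod q$. Since
$$
F_l(\omega)=\frac1q\sum_{h=0}^{q-1}e^{-2\pi\ii hl/q}F(e^{2\pi\ii h/q}\omega),
$$
we have $|F_l(\omega_l)|\le E_{ij}$. Consequently,
$$
qE_{ij}\ge\sum_l\re(\alpha_lF_l(\omega_l))\ge\eta B_{ij}-(1+\eta)\sum_{1\le k\le K}|c_k|a_k.
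$$
Parseval's identity and (\ref{eq:F}) give $\sum_k|c_k|^2a_k^2\le E_{ij}^2$. So the last sum is at most $\sqrt KE_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} {\rm(a)} to {\rm(c)}]
Put $\omega:=-(\lam+m)/d$ and $\alpha:=(-1)^m(\lam+m)/d$. Then $\alpha\omega^kc_k$ is a positive multiple of $u_k$.

(a) If $x\ne-1/2$, then Lemma~\ref{lm:pole} (c) gives $\re(u_k)\ge\frac45|u_k|$ for $k>J_0$, and Lemma~\ref{lm:crit} applies with $q=1$. Now let $x=-1/2$, so that $m=0$, and let $\zeta=\lam/(\lam+1)$ be a root of unity of order $q$. On a residue class $l\ne q-1$, Lemma~\ref{lm:pole} (b) gives $u_k\to1-\zeta^{l+1}\ne0$. We take $\omega_l=\omega$, and choose $\alpha_l$ so that the argument of $\alpha_l\omega_l^kc_k$ tends to zero. On the class $l=q-1$, Lemma~\ref{lm:pole} (d) shows that $\alpha_l=-\omega_l=(\lam+2)/|\lam+2|$ has the same effect. Lemma~\ref{lm:crit} then applies with $\eta=1/2$ and some $K$.

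(b) The first estimate follows from Lemmas~\ref{lm:right} and \ref{lm:crit} with $q=1$ and $\eta=1/2$. For $\lam>0$, Lemma~\ref{lm:sign} (b) gives
$$
B_{ij}=F(-1)+2\sum_{l=0}^{h-1}c_{2l+1}a_{2l+1}.
$$
The function $\sum_lc_{2l+1}a_{2l+1}w^l$ is bounded by $E_{ij}$ in the unit disc, because its value at $w=\omega^2$ is $(F(\omega)-F(-\omega))/(2\omega)$. By Lemma~\ref{lm:L}, the sum above is at most $(1+\pi^{-1}\log K(\lam))E_{ij}$. This also holds for $h=0$, since $K(\lam)>1$.

(c) With $\sigma$ as in Lemma~\ref{lm:sign} (a), we have $B_{ij}=|F(\sigma)|\le E_{ij}$.
\end{proof}

\subsection{The exceptional points}\label{sec:SX}
In this subsection and the next, $M=0$, and $R$ is specified as the weighted adjacency matrix of a directed graph. By (\ref{eq:series}), a walk of length $k\ge1$ from $i$ to $j$ contributes $c_k$ times the product of the entries of $Q$ along it to $\Delta(Q)_{ij}$. It contributes $|c_k|$ times the product of its weights to $B_{ij}$.

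\begin{proof}[Proof of Theorem~\ref{th:main} {\rm(d)}]
We have $m=0$, $d=|\lam|$, $\lam c_k=(-\lam)^{-k}u_k$ and $u_k=1-\zeta^{k+1}+o(1)$. The powers $\zeta^k$, $k\ge k_0$, are dense in the unit circle for every $k_0$.

By a \emph{chain} of length $\ell\ge2$ and weight $w$, we mean a directed path with $\ell$ arcs and new interior vertices whose arc weights have product $wd^\ell$. If $|Q|\le R$, then the product of the entries of $Q$ along a chain is $w(-\lam)^\ell z$ for some $|z|\le1$.

Fix an integer $S\ge2$, and put $\varepsilon_l:=\varepsilon^{S+1-l}$ with $\varepsilon>0$ to be chosen. Start with vertices $i,v_S,\dots,v_1,v_0=j$. For $l=1,\dots,S$, add a chain from $i$ to $v_l$ of length $\ell_0$ and weight $1/\varepsilon_l$. Add also two chains from $v_l$ to $v_{l-1}$, of lengths $\ell_{l,1}$ and $\ell_{l,-1}$, each of weight $1/2$. The graph is acyclic, so $\rho(R)=0$. The paths from $i$ to $j$ are indexed by $l$ and $\sigma\in\{1,-1\}^l$, and have lengths $k(l,\sigma)=\ell_0+\sum_{h\le l}\ell_{h,\sigma_h}$.

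As $\varepsilon\to0$, we have $(1-\exp(\ii\sum_{h\le l}\sigma_h\varepsilon_h))/\varepsilon_l\to-\ii\sigma_l$. Fix $\varepsilon$ so that all these finitely many errors are less than $1/S$. Then choose large lengths with $\zeta^{\ell_0+1}$ close to $1$ and $\zeta^{\ell_{h,\pm1}}$ close to $e^{\pm\ii\varepsilon_h}$. In this way we achieve
\begin{equation}\label{eq:close}
\left|u_{k(l,\sigma)}/\varepsilon_l+\ii\sigma_l\right|\le1/S\quad\mbox{for all }l\mbox{ and }\sigma.
\end{equation}
It follows that $dB_{ij}=\sum_l2^{-l}\sum_\sigma|u_{k(l,\sigma)}|/\varepsilon_l\ge S-1$.

On the other hand, for $|Q|\le R$ there are numbers $y_l$ and $z_{h,\pm1}$ in the closed unit disc with
$$
\lam\Delta(Q)_{ij}=\sum_{l=1}^Sy_l2^{-l}\sum_\sigma\frac{u_{k(l,\sigma)}}{\varepsilon_l}\prod_{h\le l}z_{h,\sigma_h}.
$$
Put $X_h:=|z_{h,1}+z_{h,-1}|/2$ and $Y_h:=|z_{h,1}-z_{h,-1}|/2$, so that $X_h^2+Y_h^2\le1$. By (\ref{eq:close}) and the Cauchy--Schwarz inequality,
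$$
d|\Delta(Q)_{ij}|\le1+\sum_{l=1}^SY_l\prod_{h<l}X_h\le1+\sqrt S\Big(\sum_{l=1}^S(1-X_l^2)\prod_{h<l}X_h^2\Big)^{1/2}\le1+\sqrt S,
$$
because the last sum telescopes. Hence $\kappa(\lam)\ge(S-1)/(\sqrt S+1)=\sqrt S-1$, and $S$ is arbitrary.
\end{proof}

\subsection{Growth along the imaginary axis}\label{sec:SG}
\begin{proof}[Proof of Theorem~\ref{th:main} {\rm(e)}]
Let $\lam=\ii T$ with $T$ large, so that $d=T$. Below, $b_1,b_2,\dots$ are positive absolute constants. Put
$$
f(w):=\Gamma(\ii T+w),\qquad\Phi_\tau:=\max_{|w|=T\tau}|f(w)|,\qquad N:=\lfloor(T\log T)/8\rfloor.
$$

We first locate the maximum of $|f|$ on circles. Uniformly for $1/4\le\tau\le3/4$ and $|\theta|\le\pi$, Stirling's formula gives
$$
\log|f(T\tau e^{\ii\theta})|=T\Psi_\tau(\theta)-\tfrac12\log T+\Od(1),\qquad
\Psi_\tau(\theta):=\tau\cos\theta\log T+\re(z\log z-z),
$$
where $z=\ii+\tau e^{\ii\theta}$. The last term of $\Psi_\tau$ and its first two derivatives in $\theta$ are uniformly bounded. Hence $\Psi_\tau''\le-b_1\log T$ on $[-1,1]$, and $\Psi_\tau\le\Psi_\tau(0)-b_1\log T$ outside this interval. So $\Psi_\tau$ has a unique maximizer $\theta_\tau=\Od(1/\log T)$, which is continuous in $\tau$, and
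\begin{equation}\label{eq:peak}
\log\Phi_\tau=\tau T\log T+\Od(T),\qquad
|f(T\tau e^{\ii\theta})|\le b_2\Phi_\tau\exp(-b_3N|e^{\ii\theta}-e^{\ii\theta_\tau}|^2).
\end{equation}
The equation $\Psi_\tau'(\theta_\tau)=0$ reads $\sin\theta_\tau\log T=\re(\ii e^{\ii\theta_\tau}\log z)$. Thus $\theta_\tau\log T\to-\arg(\ii+\tau)$ as $T\to\infty$. As $\tau$ runs through $[1/2,3/4]$, the angle $\theta_\tau$ therefore covers an interval of length at least $b_4/\log T$. We can choose $S:=\lfloor b_5\sqrt{T/\log T}\rfloor$ values $\tau_1,\dots,\tau_S\in[1/2,3/4]$ such that the points $p_l:=\exp(\ii\theta_{\tau_l})$ have mutual distances at least $N^{-1/2}$. Put
$$
W_l:=\Phi_{\tau_l}(T\tau_l)^{-1}(T\tau_l-T/8)^{-N}.
$$

The graph has vertices $i,v_1,\dots,v_S,w_1,\dots,w_N=j$. There is a loop of weight $T\tau_l$ at $v_l$, and a loop of weight $T/8$ at each $w_h$. The arcs $i\to v_l$ have weight $1/W_l$, and the arcs $v_l\to w_1$ and $w_h\to w_{h+1}$ have weight one. Then $R$ is triangular and $\rho(R)\le3T/4<d$. By Lemma~\ref{lm:H} (b),
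\begin{equation}\label{eq:dd}
\Delta(Q)_{ij}=\sum_{l=1}^Sy_lW_l^{-1}f[0,z_l,q_1,\dots,q_N],\qquad|y_l|\le1,\quad|z_l|\le T\tau_l,\quad|q_h|\le T/8,
\end{equation}
and all such values of the parameters occur. By the maximum principle, it suffices to consider $z_l=T\tau_le^{\ii\phi_l}$ and $q_h=T\omega_h/8$ with $|\omega_h|=1$. We move the contour of the divided difference across $z_l$ to the circle $|w|=T/4$. The integral over this circle has modulus at most $\Phi_{1/4}(T/4)^{-1}(T/8)^{-N}$. Hence
\begin{equation}\label{eq:res}
\frac1{W_l}\left|f[0,z_l,q_1,\dots,q_N]-\frac{f(z_l)}{z_l\prod_h(z_l-q_h)}\right|\le3\cdot5^N\frac{\Phi_{1/4}}{\Phi_{\tau_l}}\le\frac1S,
\end{equation}
where the last step uses (\ref{eq:peak}) and $(\log5)/8<1/4$.

Fix $l$, and take $y_l=1$, the other $y$'s zero, $|f(z_l)|=\Phi_{\tau_l}$, and all $\omega_h=e^{\ii\phi_l}$. Then (\ref{eq:res}) shows that the walks through $v_l$ contribute at least $1-1/S$ to $B_{ij}$. Each walk from $i$ to $j$ meets exactly one $v_l$, so $B_{ij}\ge S-1$.

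To estimate $E_{ij}$, let $\widehat\omega$ be the mean of $\omega_1,\dots,\omega_N$. We have
$$
|z_l-q_h|^2=T^2\left((\tau_l-1/8)^2+(\tau_l/8)|e^{\ii\phi_l}-\omega_h|^2\right),\qquad
\sum_h|e^{\ii\phi_l}-\omega_h|^2\ge N|e^{\ii\phi_l}-\widehat\omega|^2.
$$
Together with (\ref{eq:peak}), these give
$$
\frac{|f(z_l)|}{W_l|z_l|\prod_h|z_l-q_h|}\le b_2e^{-b_6N(|e^{\ii\phi_l}-p_l|^2+|e^{\ii\phi_l}-\widehat\omega|^2)}\le b_2e^{-b_6N|p_l-\widehat\omega|^2/2}.
$$
The points $p_l$ are $N^{-1/2}$-separated, and $\widehat\omega$ does not depend on $l$. So the sum of the right-hand side over $l$ is bounded by an absolute constant. By (\ref{eq:dd}) and (\ref{eq:res}), $E_{ij}\le b_7$. Thus $\kappa(\ii T)\ge(S-1)/b_7$.
\end{proof}

\subsection{A reverse inequality for every $\lam$}\label{sec:SB}
If the radius may be shrunk, then there is a reverse inequality that is uniform in $\lam$ and includes the exceptional points. For $\nu=1$, it is the version of Bohr's inequality \cite{Bo} for functions vanishing at the origin \cite{Bb}. We write $B(R)$ and $E(R)$ to show the dependence on $R$.
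\begin{theorem}\label{th:Bohr}
If $\rho(M+R)<d$, then $B(R/\sqrt{4\nu-2})\le E(R)$.
\end{theorem}
\begin{proof}
Fix $(i,j)$. For $h\ge1$, let $a_{k,h}$ be the $(i,j)$ entry of the sum of all words of length $k$ in $M$ and $R$ with exactly $h$ letters $R$. Lemma~\ref{lm:rot} with $P=\omega zR$ gives $|\sum_{k,h}c_ka_{k,h}\omega^kz^h|\le E(R)_{ij}$ for $|\omega|=|z|=1$. Hence $\sum_{k,h}|c_k|^2a_{k,h}^2\le E(R)_{ij}^2$. Since $M^\nu=0$, at most $(h+1)(\nu-1)+1\le(2\nu-1)^h$ values of $k$ have $a_{k,h}\ne0$. For $\theta^2=1/(4\nu-2)$, we obtain
$$
B(\theta R)_{ij}=\sum_{k,h}\theta^h|c_k|a_{k,h}\le E(R)_{ij}\Big(\sum_{h\ge1}2^{-h}\Big)^{1/2}=E(R)_{ij}.\qedhere
$$
\end{proof}

\section{Overall algorithm}\label{sec:A}
We now replace the series for $B$ by a finite expression. Define $L_1:=R$, $H_1:=0$ and
\begin{equation}\label{eq:rec}
L_{k+1}:=ML_k+RM^k,\qquad H_{k+1}:=(M+R)H_k+RL_k.
\end{equation}
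Thus $L_k$ is the sum of the words of length $k$ with exactly one letter $R$, and $H_k$ is the sum of those with at least two. In particular, $D_k=L_k+H_k$ and $L=\sum_{k=1}^{2\nu-1}|c_k|L_k$.
\begin{theorem}\label{th:C}
Let $\rho(M+R)<t\le d$, let $J\ge1$ be an integer, and suppose $|c_k|\le\widehat\mu t^{-k}$ for $k>J$. Define $U:=(tI-M)^{-1}$, $V:=(tI-M-R)^{-1}$ and
$$
C:=L+\widehat\mu t\,URURV+\sum_{k=2}^J(|c_k|-\widehat\mu t^{-k})H_k.
$$
\begin{description}
\item[{\rm(a)}] We have $B\le C$. Given $c_1,\dots,c_{\max(J,2\nu-1)}$, the matrix $C$ costs $\Od(Jn^3)$ operations.
\item[{\rm(b)}] The choice $J=1$, $\widehat\mu=\mu(t)$ is always admissible, and gives $0\le C-E\le\mu(t)t\,URURV$.
\item[{\rm(c)}] If $x\ne-1/2$, then the choice $t=d$, $J=J_0(\lam)$, $\widehat\mu=8/(5\,m!\,d)$ is admissible, and gives $E\le C\le4B\le4\kappa(\lam)E$.
\item[{\rm(d)}] If the pole nearest to $\lam$ is unique and $\varepsilon>0$, then there are $J$ and $\widehat\mu$, depending only on $\lam$ and $\varepsilon$, that are admissible with $t=d$ and give $C\le(1+\varepsilon)B$.
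\end{description}
\end{theorem}
\begin{proof}
The Neumann series and the identity $V=U+URV$ give
$$
\sum_{k\ge2}t^{-k}H_k=t(V-U-URU)=t\,URURV.
$$
Therefore,
\begin{equation}\label{eq:C}
C=L+\sum_{k=2}^J|c_k|H_k+\sum_{k>J}\widehat\mu t^{-k}H_k,\qquad\mbox{whereas}\qquad B=L+\sum_{k\ge2}|c_k|H_k.
\end{equation}
Since $H_k\ge0$, we have $B\le C$. Multiplication by a power of $M$ only moves entries, so each $L_k$ costs $\Od(n^2)$ operations, and $L$ costs $\Od(\nu n^2)$. The rest consists of two inversions and $\Od(J)$ products. This proves (a). Part (b) follows from Lemma~\ref{lm:pole} (a) and $L\le E\le B$. In (c), we have $|c_k|=|u_k|/(m!d^{k+1})$ with $2/5\le|u_k|\le8/5$ for $k>J_0$. Hence $|c_k|\le\widehat\mu d^{-k}\le4|c_k|$, and (\ref{eq:C}) gives $C\le4B$. In (d), $|\zeta|<1$, so $u_k\to1$. The same argument then applies with $3/5$ replaced by an arbitrarily small number.
\end{proof}

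For $x>-5/2$, the coefficients $c_0,\dots,c_\ell$ can be enclosed by \cite[Algorithm 3.2]{M}, which takes $\Od(\ell^2)$ operations for a fixed Spouge parameter. For the other $\lam$, we apply that algorithm at $1-\lam$, and use power series arithmetic in
$$
\Gamma(\lam+w)=\frac{\pi}{\sin(\pi(\lam+w))\,\Gamma(1-\lam-w)}.
$$
This also takes $\Od(\ell^2)$ operations, if an elementary function evaluation is counted as one operation.
\begin{algorithm}\label{alg}
Given $\lam$, $M$ and $R$, this algorithm encloses $\Gamma(X)$ for all $X\in\itv{\lam I+M}{R}$.
\begin{description}
\item[Step 1.] Choose $t$, $J$ and $\widehat\mu$ as in Theorem~\ref{th:C} {\rm(b)}, {\rm(c)} or {\rm(d)}.
\item[Step 2.] Let $v$ approximate $V(1,\dots,1)^T$. Verify $v>0$ and $(M+R)v<tv$, which proves $\rho(M+R)<t$. If this fails, stop.
\item[Step 3.] Enclose $c_0,\dots,c_{\max(J,2\nu-1)}$, and then enclose $C$ using (\ref{eq:rec}).
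\item[Step 4.] Return an interval matrix containing $\itv{\sum_{k<\nu}c_kM^k}{C}$.
\end{description}
\end{algorithm}
In exact arithmetic and with $t=d$, Step~2 succeeds precisely when $\Gamma$ is defined on all of $\itv{\lam I+M}{R}$. Our estimates for the size of $C$ also refer to exact arithmetic. Errors in the enclosures of Step~3 widen the output, but do not affect its validity.

With the choice (b), Algorithm~\ref{alg} takes $\Od(n^3)$ operations wherever $\lam$ lies, and its radius is exact to first order in $R$. If it is used for the blocks in \cite[Algorithm 4.9]{M}, then the cubic operation count of that algorithm no longer needs an assumption on the number of argument reduction steps. With the choice (c), the radius is within the factor $4\kappa(\lam)$ of $E$ in every entry, and the constant in $\Od(n^3)$ depends on $\lam$.

\section{Examples}\label{sec:E}
Both examples are evaluated from closed formulas. Let $Z$ be the $n\times n$ matrix of ones, and let $\varepsilon>0$.

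\subsection*{Example 1}
Let $\lam=1$, let $M$ be a single Jordan block of order $n\ge2$, and let $R=\varepsilon Z$. Since $\np{M+R}\ge1$, Lemma~\ref{lm:M} does not apply for any $\varepsilon$ or $p$ without argument reduction. The entries of $(I-M)^{-1}$ sum to $n(n+1)/2$. Hence $\rho(M+R)<1$ if and only if $\varepsilon<2/(n(n+1))$. In this whole range, Lemma~\ref{lm:sign} (a) with $\sigma=-1$ and Theorem~\ref{th:main} (c) give the smallest radius exactly:
$$
E=B=\Gamma(I-M-R)-\Gamma(I-M).
$$

\subsection*{Example 2}
Let $x>0$, $M=0$ and $R=\varepsilon Z/n$ with $\varepsilon<x$. Every entry of $B$ equals $n^{-1}\sum_{k\ge1}|c_k|\varepsilon^k$, whereas \cite[Corollary 4.6]{M} assigns the radius $\delta_1=\delta_\infty$ to every entry. If $\Gamma'(\lam)\ne0$, then
$$
\lim_{\varepsilon\to0}\frac{\delta_\infty}{B_{ij}}=n\,\frac{\Gamma'(x)+2\chi(x)}{|\Gamma'(\lam)|},\qquad\lim_{\varepsilon\to0}\frac{B_{ij}}{E_{ij}}=1.
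$$
The first limit is about $21n$ for $\lam=3/2$, and about $6.7\times10^4\,n$ for $\lam=3/2+10\ii$. At these two points, the rule in \cite[Section 4.4]{M} performs no argument reduction for small $\varepsilon$.

\section{Concluding remarks}\label{sec:C}
We have replaced the normwise bounds of \cite{M} by an entrywise bound that holds under a necessary and sufficient condition. We have also determined all $\lam$ for which this bound is optimal up to a factor depending on $\lam$ alone. The optimality concerns a single interval block. It does not cover the widening caused by the block diagonalization and the back transformation, and the cost of the numerical Jordan decomposition in \cite{M} is unchanged. We have not tested Algorithm~\ref{alg} in floating point arithmetic.

Parts (d) and (e) of Theorem~\ref{th:main} are statements about $B$. It remains open whether another efficiently computable bound has a finite factor at the exceptional points, or a factor that is bounded uniformly in $\lam$.

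\end{document}
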